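# Weisfeiler–Lehman goes Shallow: Sharp Depth Rates for Graph Neural Networks on Attributed and Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Neural Networks (GNNs) are universal approximators modulo the Weisfeiler–Lehman test (1–WL), on static and on dynamic graphs. The known constructions use $2N-1$ layers for graphs with $N$ nodes and give no guarantee for shallower networks. This paper determines the approximation rate as a function of the depth. For every node function $f$ that respects 1–WL, we obtain a GNN with $L$ layers whose mean error on each graph with at most $N$ nodes is at most $\mu_f(70\ln N/L)$. Here $\mu_f(\delta)$ is the largest mean change of $f$ caused by editing a fraction $\delta$ of the edges. Hence $O(\log N)$ layers suffice for every target that is stable under edge edits. The scale $\ln N/L$ is optimal, even on graphs of degree six, whereas on dense graphs the depth can be made independent of $N$. For dynamic graphs the same rate holds for every time horizon. If the graph changes slowly, one round of message passing per snapshot suffices to track any stable target. The proofs rest on a quantitative form of Leighton's covering theorem.

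## 1 Introduction

Molecules, transaction records and social networks are commonly modeled as graphs that carry attributes and change over time. A GNN processes such a graph in layers, and in each layer every node updates its state from the states of its neighbors. The number of layers is the main structural parameter of the model, since it bounds what a node can know about its graph.

Without a limit on the depth, the expressive power of GNNs is well understood. They separate the same nodes as the 1–WL test [1, 2], namely the nodes with different unfolding trees, and they approximate the functions of these trees [3, 4]. Beddar-Wiesing et al. [5] extended this theory to edge attributes and to dynamic graphs, with the aim of learning which architectures are universal. Their networks have $2N-1$ layers per snapshot, and for arbitrary targets this is nearly optimal [6].

Networks of that depth are not used on large graphs, and the existing theorems do not say what is lost with fewer layers. Some targets are certainly lost, such as the parity of the length of a path. That target is fragile, however: deleting one edge can change it at almost every node. We show that, beyond logarithmic depth, such fragility is the only obstacle. The main estimate has the form of Jackson's theorem in approximation theory, with depth in place of polynomial degree:

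$$\text{error with $L$ layers}\ \le\ \mu_f\Big(\frac{70\ln N}{L}\Big).$$

The modulus $\mu_f$ refers only to edge edits. It makes no assumption on the distance over which an edit acts.

The contributions are the following.

- We prove that graphs which are not separated by $L$ rounds of 1–WL have finite covers that differ in an $O(\log N/L)$ fraction of their edges.
- We prove the estimate above for all targets, with no bound on the degrees and with no identifiers, random features or global readout. For dense graphs we give a rate that does not involve $N$.
- For dynamic GNNs and stable targets, we replace the $2N-1$ layers per snapshot by $O(\log N)$, independently of the horizon. For slowly changing graphs and targets on the current snapshot, one layer per snapshot is enough.
- We construct stable targets showing that the scale $\log N/L$ is optimal.

Section 2 reviews the literature and Section 3 fixes the definitions. Section 4 relates the 1–WL test to approximate covers. Section 5 contains the approximation theorems, Section 6 the lower bound, and Section 7 the conclusions. The proofs are in Appendix A.

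## 2 Related Work

Universal approximation modulo unfolding equivalence goes back to Scarselli et al. [3]. The depth $2N-1$ appears in [4] for static graphs, in [5] for discrete dynamic graphs, and in [7] for continuous time. It derives from a theorem of Norris [8], which Krebs and Verbitsky [6] showed to be asymptotically tight. Loukas [9] proves universality at a depth comparable to the diameter when nodes have identifiers.

A second line of work puts metrics on graphs. The closest results are those of Böker [10] and Böker et al. [11], who show that the tree distance and GNNs induce the same topology on dense graph limits. Their arguments use compactness and give no bound on the depth. Amran et al. [12] obtain a compact metric that also covers sparse graphs. Gonon et al. [13] study approximation rates for networks with random features. Our rate applies to ordinary GNNs on arbitrary graphs and is stated in terms of edge edits.

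It is known that local computations are stable, both for GNNs [14] and for distributed algorithms on graphs of bounded degree [15]. We prove a converse. With identifiers, a converse follows easily by cutting the graph into pieces of small diameter [16] and evaluating the target on each piece. A GNN cannot do this: it cannot cut an unattributed regular graph at all, and it cannot reconstruct a piece from its unfolding tree.

Several tools are borrowed. The cover construction is modeled on Leighton's theorem [17]. The clustering step adapts the random partitions of Călinescu, Karloff and Rabani [18]. The entropy increments follow Tao's proof of the regularity lemma [19] and the entropy method for random walks [20]. The colors used for changing graphs correspond to the views in history trees [21]. The lower bound combines an expander in the style of Margulis [22] with a relaxation in the style of metric labeling [23].

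## 3 Notation and Preliminaries

| Symbol | Meaning |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $\{\!\{\cdot\}\!\}$ | multiset |
| $x_+$ | $\max(x,0)$ |
| $ne(v)$, $\deg(v)$ | neighborhood and degree of $v$ |
| $\mathsf H$, $\mathsf I$, $\mathrm{KL}$ | entropy, mutual information and relative entropy, in base $e$ |
| $\mathrm{TV}$ | total variation distance |

**Definition 3.1 (Graphs).** A *graph* $G=(V,E,\alpha,\omega)$ is finite, simple and undirected, with node attributes $\alpha$ and edge attributes $\omega$ coded as real vectors. An *arc* is an edge with an orientation. A *dynamic graph* is a sequence of graphs $G_1,G_2,\dots$, its *snapshots*, on a common node set. An absent node is represented as an isolated node with a special attribute.

**Definition 3.2 (Unfolding trees and targets).** The unfolding trees of a node are
$$\mathbf T_v^0=\alpha(v),\qquad \mathbf T_v^{d+1}=\big(\alpha(v),\{\!\{(\omega(uv),\mathbf T_u^d):u\in ne(v)\}\!\}\big),$$
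and $\mathbf T_v=(\mathbf T_v^d)_{d\ge0}$. The tree $\mathbf T_v^d$ carries the same information as the 1–WL color after $d$ rounds. A *target* is a function $f(G,v)\in[0,1]$, defined on all graphs, that depends only on $\mathbf T_v$.

Errors are averaged over the endpoints of the edges:
$$\|\phi\|_G=\frac1{2|E|}\sum_{v\in V}\deg(v)\,|\phi(v)|.$$
Whenever this norm is used, $G$ is assumed to have an edge. For bounded degree, it is within a constant factor of the plain average over the non-isolated nodes.

**Definition 3.3 (Modulus of stability).** A graph $G'$ is a *$\delta$-edit* of $G$ if it arises by deleting at most $\delta|E|$ edges and inserting at most $\delta|E|$ attributed edges. Nodes and node attributes are unchanged. The *modulus* of a target is
$$\mu_f(\delta)=\sup\big\{\|f(G,\cdot)-f(G',\cdot)\|_G:\ G'\text{ is a $\delta$-edit of }G\big\}.$$
The target is *stable* if $\mu_f(\delta)\to0$ as $\delta\to0$.

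**Definition 3.4 (Networks).** A *static GNN* (SGNN) with $L$ layers starts from $\mathbf h_v^0=\alpha(v)$, computes
$$\mathbf h_v^i=\mathrm{COMBINE}^{(i)}\Big(\mathbf h_v^{i-1},\sum_{u\in ne(v)}\mathrm{MSG}^{(i)}(\mathbf h_u^{i-1},\omega(uv))\Big),$$
and outputs $\varphi(G,v)=\mathrm{READOUT}(\mathbf h_v^L)$.

A *stacked dynamic GNN* (DGNN), as in [5], applies an SGNN to every snapshot and feeds the results at each node to a recurrent network.

An *online DGNN* starts from a constant state and exchanges one message per edge and snapshot:
$$\mathbf q_v(t)=\mathrm{COMBINE}\Big(\mathbf q_v(t-1),\alpha_t(v),\sum_{u\in ne_t(v)}\mathrm{MSG}(\mathbf q_u(t-1),\alpha_t(u),\omega_t(uv))\Big).$$
Its output is $\varphi(t,v)=\mathrm{READOUT}(\mathbf q_v(t))$. All components are ReLU networks.

**Remark 3.5.** The output of an SGNN is a function of $\mathbf T_v^L$. Conversely, on a finite set of graphs with at most $N$ nodes, every function of $\mathbf T_v^L$ is computed by an SGNN with $L$ layers and hidden dimension one (cf. [1]). Indeed, number the possible arguments of MSG and send $N^j$ for the $j$-th one. The sum then determines the multiset of arguments, so COMBINE can return a code of the next tree. All these maps are finite tables, which ReLU networks reproduce exactly. The same argument applies to both kinds of DGNN.

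## 4 Weisfeiler–Lehman and Approximate Covers

The 1–WL test stops when nodes of equal color have equally colored neighborhoods. This section measures how far a coloring is from that state and converts the measure into edge edits.

**Definition 4.1 (Cover).** A *$K$-fold cover* of $G$ replaces each node by a fiber of $K$ nodes and each edge by a perfect matching between the two fibers. Attributes are inherited.

A node of a cover has the same unfolding tree as its projection, so every target takes the same value at both.

**Definition 4.2 (Defect).** A node coloring $c$ is *admissible* if nodes of equal color have equal attributes. Let $n_v(b,\gamma)$ be the number of edges with attribute $\gamma$ from $v$ to nodes of color $b$. Let $\bar n_v(b,\gamma)$ be its average over the color class of $v$. The *defect* of $c$ is
$$\eta(G,c)=\frac1{2|E|}\sum_v\sum_{b,\gamma}\big(n_v(b,\gamma)-\bar n_v(b,\gamma)\big)_+,$$
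and it is zero if $E=\emptyset$. The *type* of an arc $(v,u)$ is $(c(v),c(u),\omega(uv))$.

**Lemma 4.3.** *Let $c$ be an admissible coloring of the disjoint union of $G$ and $H$. Suppose that $G$ and $H$ have equally many nodes of each color and equally many arcs of each type. Then there are covers $G'$ of $G$ and $H'$ of $H$ on a common node set with the following properties.*

1. *Each is a $\delta$-edit of the other, where $\delta=\min\{1,\,2\eta(G,c)+2\eta(H,c)\}$.*
2. *A uniformly random node in the fiber over $v\in V(G)$ projects to a uniformly random node of color $c(v)$ in $H$.*

The case $G=H$ shows that a stable target is nearly constant on the classes of any coloring with small defect.

**Corollary 4.4.** *Let $c$ be admissible on $G$, and let $g(a)$ be the mean of a target $f$ over the nodes of color $a$. Then*
$$\|f(G,\cdot)-g\circ c\|_G\le\mu_f\big(\min\{1,4\eta(G,c)\}\big).$$

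Leighton's theorem [17] implies that graphs which 1–WL never separates have a common finite cover. The next theorem is its counterpart for a bounded number of rounds.

**Theorem 4.5 (Approximate common cover).** *Let $G$ and $H$ have at most $N$ nodes and the same multiset of unfolding trees of depth $L\ge2$. Then they have covers that are $\delta$-edits of each other, with $\delta=4\ln N/(L-1)$.*

The proofs are in Apx. A.1 and A.2.

## 5 Approximation Capability of GNNs

Theorem 4.5 compares two graphs whose global statistics agree. Approximation at nodes is harder, because a node does not know these statistics and one network has to serve all graphs at once.

### 5.1 GNNs for Attributed Static Graphs

**Theorem 5.1.1 (Approximation rate for SGNNs).** *Let $\mathcal G$ be a finite set of graphs with at most $N$ nodes. For every target $f$ and every $L\ge1$, there is an SGNN $\varphi$ with $L$ layers such that*
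$$\|f(G,\cdot)-\varphi(G,\cdot)\|_G\le\mu_f\Big(\frac{70\ln N}{L}\Big)\qquad\text{for every }G\in\mathcal G.$$

The bound does not depend on the size of $\mathcal G$, which may consist of all graphs with at most $N$ nodes over any finite attribute set.

The form used in [3, 4, 5] follows from Markov's inequality. Suppose that $\mu_f(\delta)\le\varepsilon\lambda$ and $L\ge70\ln N/\delta$. Draw $G$ from any distribution on $\mathcal G$, and draw $v$ proportionally to its degree. Then
$$P\big(|f(G,v)-\varphi(G,v)|\le\varepsilon\big)\ge1-\lambda.$$

For dense graphs, the number of nodes disappears from the depth.

**Theorem 5.1.2 (Dense graphs).** *Let $\mathcal G$ be a finite set of graphs with $2|E|\ge p|V|^2$, whose edge attributes take at most $k$ values in total. For every target $f$ and every $L\ge1$, there is an SGNN $\varphi$ with $L$ layers such that*
$$\|f(G,\cdot)-\varphi(G,\cdot)\|_G\le\mu_f\Big(24\sqrt{\frac{1+\ln(k/p)}{L}}\Big)\qquad\text{for every }G\in\mathcal G.$$

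The proofs are in Apx. A.3–A.5.

### 5.2 GNNs for Dynamic Graphs

A *dynamic target* is a function $F(G,v)\in[0,1]$ on dynamic graphs of length $T$ that depends only on the unfolding trees of $v$ in the $T$ snapshots. These are the functions that preserve the dynamic unfolding equivalence of [5]. We define $\|\cdot\|_G$ with weights proportional to $\sum_t\deg_t(v)$, normalized to sum to one. The modulus $\mu_F(\delta)$ is defined as before, with a $\delta$-edit allowed in every snapshot.

**Theorem 5.2.1 (Approximation rate for stacked DGNNs).** *Let $\mathcal G$ be a finite set of dynamic graphs of length $T$ with at most $N$ nodes. For every dynamic target $F$ and every $L\ge1$, some stacked DGNN with $L$ layers per snapshot has error at most $\mu_F(70\ln N/L)$ on every member of $\mathcal G$.*

A stacked DGNN starts afresh on each snapshot. An online DGNN has to compute while the graph changes, and a few changes can alter all deep 1–WL colors. Nevertheless, only the fraction of changing edges matters.

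**Definition 5.2.2 (Churn).** A *window* is a sequence $G_1,\dots,G_L$ of consecutive snapshots. An edge is *persistent* if it belongs to all of them, and its attribute and those of its endpoints stay constant. The window has *churn at most $\chi$* if every snapshot has at most $\chi|E_L|$ non-persistent edges.

**Theorem 5.2.3 (Tracking by online DGNNs).** *Fix a target $f$, a finite attribute set, and numbers $N$, $L\ge1$ and $\chi\ge0$. There is an online DGNN with finitely many states such that, on every dynamic graph with these attributes and at most $N$ nodes, of any length,*
$$\|f(G_t,\cdot)-\varphi(t,\cdot)\|_{G_t}\le\mu_f\Big(\frac{70\ln N}{L}+12\chi\Big)$$
*at every time $t\ge L$ at which the last $L$ snapshots have churn at most $\chi$.*

Thus an error of $\mu_f(\delta)$ can be maintained indefinitely while an adversary edits a fraction of order $\delta^2/\log N$ of the edges in every step. Both theorems are proved in Apx. A.4.

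### 5.3 Discussion

- The proofs evaluate $f$ only on covers of disjoint unions of input graphs. If the inputs have degree at most $\Delta$, the supremum in $\mu_f$ may therefore be restricted to such graphs.
- With this restriction, stability is necessary for approximation to every accuracy at a depth independent of $N$, because one edit changes only boundedly many trees of a fixed depth. Theorem 5.1.1 shows that the same condition is sufficient at logarithmic depth.
- Theorem 4.5 settles graph-focused tasks. Consider a graph parameter that is unchanged by passing to covers and moves by at most $\mu(\delta)$ under $\delta$-edits. The multiset of trees of depth $L$ determines it up to $\mu(4\ln N/(L-1))$.
- The results concern depth. As in [4, 5], they do not bound the size of the component networks or the precision of the states.

## 6 Optimality of the Depth

One might hope that stability gives constant depth on sparse graphs, as it does on dense ones. This is false.

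**Theorem 6.1 (Lower bound).** *For every integer $\ell\ge3$ there is a target $f$ with $\mu_f(\delta)\le50\sqrt{\ell\delta}$ and the following property. For every $k\ge1$ there are graphs $G$ and $H$, of maximum degree six and with at most $12\ell\cdot256^k$ nodes, such that:*

1. *$G$ and $H$ have the same multiset of unfolding trees of depth $k\ell$;*
2. *every SGNN with at most $k\ell$ layers has error at least $0.49$ on $G$ or on $H$;*
3. *if a cover of $H$ is a $\delta$-edit of a cover of $G$, then $\delta\ge1/(250\ell)$.*

The proof is in Apx. A.6. For $\ell=3$ we obtain a single stable target on which networks of depth $o(\log N)$ are hardly better than the constant $1/2$. The worst-case depth for stable targets is therefore $\Theta(\log N)$.

The joint dependence on $N$ and $L$ is optimal as well. Let $N$ be large and $\ln N\le L\le\sqrt N$. Take $k=\lfloor\ln N/16\rfloor$ and $\ell=\lceil L/k\rceil\le18L/\ln N$. The two graphs then have at most $N$ nodes, and the error with $L$ layers is at least $0.49$, although
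$$\mu_f(c\ln N/L)\le213\sqrt c\qquad\text{for all }c>0.$$
Hence $\ln N/L$ cannot be replaced by a quantity of smaller order in Theorem 5.1.1. By item 3, the same is true of Theorem 4.5.

## 7 Conclusion and Future Work

The error of the best GNN with $L$ layers is bounded by the response of the target to editing an $O(\log N/L)$ fraction of the edges, and this fraction is optimal. The linear depth in earlier universality theorems is thus needed only for unstable targets. On slowly changing graphs, elapsed time can take the place of depth.

Three questions remain. The targets of Theorem 6.1 are shown to have a modulus of order $\sqrt\delta$, and we do not know whether $\mu_f(\delta)=O(\delta)$ permits a depth independent of $N$. We also do not know whether the square root in Theorem 5.1.2 is necessary. Finally, it would be useful to identify the stable targets for which the shallow networks can also be made small.

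## A Appendix

### A.1 Proofs of Lem. 4.3 and Cor. 4.4

Let $m_a$ be the number of nodes of color $a$ in either graph, and let $m_\tau$ be the number of arcs of type $\tau$. Write $\bar e$ for the reverse of an arc $e$. For an arc $e=(v,u)$ of type $\tau=(a,b,\gamma)$ in either graph, put
$$r(e)=\min\Big\{1,\frac{m_\tau}{m_a\,n_v(b,\gamma)}\Big\},\qquad s(e)=r(e)\,r(\bar e).$$
Since $\bar n_v(b,\gamma)=m_\tau/m_a$, the sum of $1-r(e)$ over the arcs of $G$ equals $2|E|\,\eta(G,c)$. Hence
$$\sum_{e\text{ arc of }G}(1-s(e))\le4|E|\,\eta(G,c),\tag{1}$$
and likewise for $H$.

For arcs $e$ of $G$ and $e'$ of $H$ of the same type $\tau$, let
$$y(e,e')=K\,s(e)\,s(e')/m_\tau,$$
and let $y(e,e')=0$ if the types differ. Choose $K$ so that these numbers and all $K/m_a$ are integers. Note that $y(\bar e,\bar e')=y(e,e')$.

The common node set consists of the triples $(v,w,i)$ with $v\in V(G)$, $w\in V(H)$, $c(v)=c(w)=a$ and $i\in[K/m_a]$. The two projections are $v$ and $w$. All fibers have $K$ nodes, and item 2 holds.

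Fix $v$ and $w$ of color $a$. Form a bipartite multigraph between the arcs leaving $v$ and the arcs leaving $w$, with multiplicities $y(e,e')$. By the definition of $r$, the values $s(e')$ of the arcs of type $\tau$ leaving $w$ sum to at most $m_\tau/m_a$, and the same holds at $v$. So the multigraph has maximum degree at most $K/m_a$. By König's edge-coloring theorem, it splits into $K/m_a$ matchings. Give the node $(v,w,i)$ a half-edge labeled $(e,e')$ for each member $(e,e')$ of the $i$-th matching.

Now join the half-edges labeled $(e,e')$ bijectively to those labeled $(\bar e,\bar e')$, and give the resulting edges the attribute of $e$. Call them *common edges*. The common edges over a given edge of $G$ form a matching between its two fibers, because no node has two half-edges with the same first label. Completing all these matchings to perfect matchings gives a cover $G'$. Doing the same for the second projection gives $H'$.

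Both covers have $2K|E|$ arcs, so they are $1$-edits of each other. Let $S_\tau,S'_\tau\le m_\tau$ be the sums of $s$ over the arcs of type $\tau$ in $G$ and in $H$. By (1), the number of common arcs is
$$K\sum_\tau\frac{S_\tau S'_\tau}{m_\tau}\ \ge\ K\sum_\tau(S_\tau+S'_\tau-m_\tau)\ \ge\ 2K|E|\big(1-2\eta(G,c)-2\eta(H,c)\big).$$
This proves the lemma.

For the corollary, take $H=G$. At the node $(v,w,i)$, the target equals $f(G,v)$ in $G'$ and $f(G,w)$ in $H'$. Let $w$ be uniform in the class of $v$. Then
$$\|f(G,\cdot)-g\circ c\|_G\le\frac1{2|E|}\sum_v\deg(v)\,\mathbb E_w|f(G,v)-f(G,w)|=\|f(G',\cdot)-f(H',\cdot)\|_{G'},$$
and item 1 bounds the right side. ∎

### A.2 Proof of Thm. 4.5

We record two facts that are used again below. First, with $w$ uniform in the class of $v$, convexity gives
$$\eta(G,c)\le\frac1{2|E|}\sum_v\mathbb E_w\,D(v,w),\qquad D(v,w):=\sum_{b,\gamma}\big(n_v(b,\gamma)-n_w(b,\gamma)\big)_+.\tag{2}$$

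**Lemma A.2.1.** *Let $Z,X_1,\dots,X_{R+1}$ be finite random variables such that each $X_{t+1}$ determines $X_t$. Suppose that $X_{R+1}$ takes at most $N$ values for each value of $Z$. Then for some $t\in[R]$, two copies of $X_{t+1}$ that are conditionally independent given $(Z,X_t)$ differ with probability at most $\ln N/R$.*

*Proof.* Since $1-x\le\ln(1/x)$, this probability is at most $\mathsf H(X_{t+1}\mid Z,X_t)$. These $R$ entropies sum to $\mathsf H(X_{R+1}\mid Z,X_1)\le\ln N$. ∎

To prove the theorem, draw $v$ proportionally to its degree. The law of $\mathbf T_v^L$ is the same in $G$ and $H$. Apply Lem. A.2.1 with constant $Z$, $X_t=\mathbf T_v^t$ and $R=L-1$, and color both graphs by $c(v)=\mathbf T_v^t$.

Since $t\ge1$, degrees are constant on the classes, so conditioning on the color makes $v$ uniform in its class. We have $D(v,w)=0$ if $\mathbf T_v^{t+1}=\mathbf T_w^{t+1}$, and $D(v,w)\le\deg(v)$ otherwise. By (2), both defects are at most $\ln N/(L-1)$. The numbers of nodes of each color and arcs of each type are determined by the multiset of trees of depth $t+1\le L$. So Lem. 4.3 applies. ∎

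### A.3 A local coloring with small defect

For a window $G_1,\dots,G_L$, define the *history colors* of rounds $0,\dots,L$ by
$$C_v^0=\alpha_1(v),\qquad C_v^s=\big(C_v^{s-1},\ \alpha_s(v),\ \{\!\{(\omega_s(uv),C_u^{s-1}):u\in ne_s(v)\}\!\}\big).$$
Colors of different rounds are regarded as distinct. If all snapshots are equal, $C_v^s$ is a function of $\mathbf T_v^s$.

**Lemma A.3.1.** *Let a window of length $L$ and churn at most $\chi$ be a disjoint union of any number of windows, each with at most $N$ nodes. Put $\delta=70\ln N/L+12\chi$. Then $G_L$ has an admissible coloring $c$ such that $c(v)$ is a function of $C_v^L$ and $\min\{1,4\eta(G_L,c)\}\le\delta$.*

The union may contain far more than $N$ colors, so Lem. A.2.1 does not apply directly. We first divide the nodes into groups, each containing at most $N$ colors, with few edges between groups.

*Proof.* If $\delta\ge1$ or $E_L=\emptyset$, take $c=\alpha_L$. Otherwise $N\ge2$, $L\ge49$ and $\chi<1$, and in particular $G_1$ has an edge. Put
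$$R=\lfloor(L-2)/3\rfloor\ge2L/7,\qquad J=2R+1,\qquad\beta=\ln N/R<1.$$

*Step 1: groups.* Let $\preceq$ be the reflexive and transitive closure of the relation "is listed in" between history colors. Thus $C_u^{s-1}\preceq C_v^s$ if $u=v$ or $u\in ne_s(v)$. For a given color $z$, at most $N$ colors of any one round satisfy $C\preceq z$, since they all belong to nodes of a single member of the union.

For $0\le r\le R+1$, let
$$S_r(v)=\{z\text{ a color of round }J:\ C_v^{J-r}\preceq z\preceq C_v^{J+r}\}.$$
This is defined because $J+R+1\le L$. We have $S_0(v)=\{C_v^J\}$ and $|S_r(v)|\le N$.

Suppose that $u=v$ or that $uv$ is persistent. Then $C_u^{J-r-1}\preceq C_v^{J-r}$ and $C_v^{J+r}\preceq C_u^{J+r+1}$ for $r\le R$, and so
$$S_r(v)\subseteq S_{r+1}(u).\tag{3}$$

Choose $r\in[R]$ and a linear order of the colors of round $J$, independently and uniformly at random. Let $z(v)$ be the first element of $S_r(v)$. For a persistent edge $uv$, (3) shows that both $S_r(u)$ and $S_r(v)$ contain $S_{r-1}(v)$ and are contained in $S_{r+1}(v)$. Hence $z(u)=z(v)$ whenever the first element of $S_{r+1}(v)$ lies in $S_{r-1}(v)$. It follows that
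$$P\big(z(u)\ne z(v)\big)\le\frac1R\sum_{r=1}^R\Big(1-\frac{|S_{r-1}(v)|}{|S_{r+1}(v)|}\Big)\le\frac1R\sum_{r=1}^R\ln\frac{|S_{r+1}(v)|}{|S_{r-1}(v)|}\le2\beta.$$

Fix a choice for which at most $2\beta|E_L|$ persistent edges have $z(u)\ne z(v)$. Now $z(v)$ is a function of $C_v^L$. Moreover, $C_v^{R+1}\preceq C_v^{J-r}\preceq z(v)$. So among all nodes of the union with a given value of $z$, the color $C_v^{R+1}$ takes at most $N$ values.

*Step 2: choice of a round.* Draw $v$ proportionally to its degree $\deg_1(v)$ in $G_1$. Apply Lem. A.2.1 with $Z=(z(v),\alpha_L(v))$ and $X_t=C_v^t$. For the resulting $t\in[R]$, set
$$c(v)=\big(z(v),\alpha_L(v),C_v^t\big).$$
This coloring is admissible on $G_L$ and is a function of $C_v^L$. Since $t\ge1$, the degree $\deg_1$ is constant on its classes. With $w$ uniform in the class of $v$, we therefore have
$$\sum_v\deg_1(v)\,P_w\big(C_v^{t+1}\ne C_w^{t+1}\big)\le2\beta|E_1|\le2\beta(1+\chi)|E_L|.\tag{4}$$

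*Step 3: the defect.* Call an edge $uv$ *good* if it is persistent and $z(u)=z(v)$. Let $b_s(v)$ count the other edges at $v$ in $G_s$. Then
$$\sum_vb_s(v)\le2(\chi+2\beta)|E_L|.\tag{5}$$
We claim that, in $G_L$, nodes $v$ and $w$ of equal color satisfy
$$D(v,w)\le b_L(v)+b_{t+1}(w)+\deg_1(v)\cdot\mathbf 1\big[C_v^{t+1}\ne C_w^{t+1}\big].\tag{6}$$

If $C_v^{t+1}\ne C_w^{t+1}$, this follows from $D(v,w)\le\deg_L(v)\le b_L(v)+\deg_1(v)$.

Otherwise, there is a bijection between the edges of $G_{t+1}$ at $v$ and at $w$ that preserves the edge attribute and the color $C^t$ of the other endpoint. Suppose that it maps a good edge $vu$ to a good edge $wu'$. Then both edges belong to $G_L$ with the same attribute, and $z(u)=z(v)=z(w)=z(u')$. Also $\alpha_L(u)=C_u^0=C_{u'}^0=\alpha_L(u')$. Hence $c(u)=c(u')$. All but at most $b_L(v)+b_{t+1}(w)$ edges of $G_L$ at $v$ are matched in this way, which proves (6).

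Combining (2), (4), (5) and (6) gives
$$\eta(G_L,c)\le2(\chi+2\beta)+\beta(1+\chi)\le3\chi+5\beta.$$
Since $20\beta\le70\ln N/L$, we obtain $4\eta(G_L,c)\le\delta$. ∎

### A.4 Proofs of Thms. 5.1.1, 5.2.1 and 5.2.3

*Reduction to disjoint unions.* Let $\mathcal W$ be a finite set of windows of length $L$, with at most $N$ nodes and churn at most $\chi$. For a function $g$ from their colors of round $L$ to $[0,1]$, put
$$\mathrm{err}(g,W)=\|f(G_L,\cdot)-g(C^L_\cdot)\|_{G_L}.$$
This is convex and continuous in $g$, and $g$ ranges over a cube. By the minimax theorem,
$$\min_g\max_{W}\mathrm{err}(g,W)=\max_\theta\min_g\sum_W\theta_W\,\mathrm{err}(g,W),$$
where $\theta$ ranges over the probability vectors on $\mathcal W$. By continuity, it suffices to bound the inner minimum for rational $\theta$.

Let $M$ be a disjoint union in which the number of copies of $W$ is proportional to $\theta_W/|E_L(W)|$. Then $M$ has churn at most $\chi$, and the weighted sum equals $\mathrm{err}(g,M)$. Lem. A.3.1 and Cor. 4.4 bound its minimum by $\mu_f(\delta)$. Thus a single $g$ satisfies
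$$\mathrm{err}(g,W)\le\mu_f(70\ln N/L+12\chi)\qquad\text{for all }W\in\mathcal W.\tag{7}$$

*Thm. 5.1.1.* Apply (7) to the constant windows, with $\chi=0$. Then $g(C_v^L)$ is a function of $\mathbf T_v^L$, and Rem. 3.5 provides the network. ∎

*Thm. 5.2.3.* Let $\mathcal W$ contain all windows with the given attributes, at most $N$ nodes and churn at most $\chi$, up to isomorphism. At time $t$, a node stores for each $s\in[L]$ its color of round $s$ in the window that began at time $t-s+1$. A dummy value is stored if $s>t$.

The entry for $s>1$ is obtained in one exchange from the previous entries for $s-1$ at the node and its neighbors. The entry for $s=1$ is obtained from the current attributes. There are finitely many states and the update does not depend on $t$, so Rem. 3.5 applies. The readout evaluates $g$ on the entry for $s=L$, and (7) gives the bound. ∎

*Thm. 5.2.1.* The same minimax argument reduces the claim to a disjoint union $M$ of members of $\mathcal G$. Let $V$ be its node set and put $\delta=70\ln N/L$.

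For each snapshot $M_s$, Lem. A.3.1 applied to the constant window gives a coloring $c_s$ that is a function of the trees of depth $L$. Lem. 4.3 then gives two covers $M'_s$ and $M''_s$ of $M_s$ that are $\delta$-edits of each other. Identify their node set with $V\times[K_s]$ so that $M'_s$ projects by the first coordinate.

Define two dynamic graphs $M'$ and $M''$ on $V\times[K_1]\times\dots\times[K_T]$. Their $s$-th snapshots consist of copies of $M'_s$ and $M''_s$ on the coordinates $(v,i_s)$, one copy for each value of the other coordinates. Then $\|F(M',\cdot)-F(M'',\cdot)\|_{M'}\le\mu_F(\delta)$.

Fix $v$ and draw the other coordinates uniformly. In $M'$, the resulting node has the trees and degrees of $v$. In $M''$, its $s$-th tree is that of a uniform node of color $c_s(v)$ in $M_s$, independently for different $s$. So the mean of $F(M'',\cdot)$ is a function of $(c_1(v),\dots,c_T(v))$. By convexity, this function approximates $F$ on $M$ within $\mu_F(\delta)$. Every function of the $T$ trees of depth $L$ is computed by a stacked DGNN, by Rem. 3.5. ∎

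### A.5 Proof of Thm. 5.1.2

By the minimax argument of A.4, it suffices to treat a disjoint union $M$ of members of $\mathcal G$. We may discard isolated nodes. If the argument of $\mu_f$ is at least $1$, apply Cor. 4.4 with $c=\alpha$. Otherwise $L>576$, and we put
$$R=\lfloor(L-2)/3\rfloor\ge L/4,\qquad\Lambda=\ln(k/p),\qquad\sigma=\sqrt{\Lambda/(2R)}.$$

Let $(v,u)$ be a uniform arc of $M$, and let $N(v)$ be the number of nodes of the member containing $v$. Within each member, the mean of $N(v)/\deg(v)$ is $|V|^2/(2|E|)\le1/p$. Jensen's inequality gives
$$\mathbb E\ln N(v)-\mathbb E\ln\deg(v)\le\ln(1/p).\tag{8}$$

*Step 1: groups.* Let $P_v^j$ be the law of the simple random walk from $v$ after $j$ steps, and let $h_j=\mathbb E\,\mathsf H(P_v^j)$. Since $P_v^{j+1}$ is the average of $P_u^j$ over the neighbors $u$ of $v$,
$$\mathbb E\,\mathrm{KL}(P_u^j\,\|\,P_v^{j+1})=h_{j+1}-h_j.$$
By (8), these terms sum to at most $\Lambda$ over $j\in[R]$. Put $Q_v=\frac1R\sum_{j=1}^RP_v^j$. Pinsker's inequality and Cauchy–Schwarz give
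$$\mathbb E\,\mathrm{TV}(Q_u,Q_v)\le\sigma+1/R.$$

Build a $K$-fold cover $M'$ in which $KQ_v(w)$ nodes over $v$ carry the *mark* $w$, where $K$ clears all denominators. Over each edge, match equal marks as far as possible. Then a fraction at most $\sigma+1/R$ of the edges of $M'$ join different marks. For a node $x$ with mark $w$, let $z(x)=\mathbf T_w^{2R+2}$.

*Step 2: choice of a round.* Draw a uniform arc $(x,x')$ of $M'$. Let $(v,u)$ be its projection, $\gamma$ its attribute, and $w$ the mark of $x$. Write $z=z(x)$, $B_t=\mathbf T_v^t$ and $A_t=(\gamma,\mathbf T_u^t)$.

By reversibility of the walk, given $w$, the node $v$ has law $Q_w$ and $u$ is a uniform neighbor of $v$. The law of $(B_{R+1},A_{R+1})$ given $w$ therefore depends only on $z$. For $I_t=\mathsf I(B_t;A_t\mid z)$, this and (8) yield
$$I_{R+1}=\mathsf I(B_{R+1};A_{R+1}\mid w)\le\mathsf I(v;\gamma,u\mid w)\le\ln k+\mathbb E\ln N(v)-\mathbb E\ln\deg(v)\le\Lambda.$$
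The chain rule gives $I_{t+1}\ge I_t+\mathsf I(B_{t+1};A_t\mid z,B_t)$. So the last term is at most $\Lambda/R$ for some $t\in[R]$. Color $M'$ by $c(x)=(z(x),\mathbf T_x^t)$.

*Step 3: the defect.* Degrees are constant on the classes. The law of $A_t$ given $x$ is determined by $B_{t+1}$. By Pinsker's inequality, its mean distance from its class average is at most $\sigma$.

The defect is the corresponding mean distance for the law of $(z(x'),A_t)$ given $x$. Replacing $z(x')$ by $z(x)$ changes both this law and its class average by at most $\sigma+1/R$ on average. Hence
$$4\eta(M',c)\le12\sigma+8/R\le24\sqrt{(1+\Lambda)/L}.$$

Let $g$ be given by Cor. 4.4 on $M'$. Since $f$ is constant on fibers, averaging $g\circ c$ over each fiber does not increase the error. The average over the fiber of $v$ is $\sum_wQ_v(w)\,g(\mathbf T_w^{2R+2},\mathbf T_v^t)$. This is a function of $\mathbf T_v^{3R+2}$, and $3R+2\le L$. ∎

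### A.6 Proof of Thm. 6.1

*The graphs.* Let $e_1,e_2,e_3$ be the nonzero vectors of $\mathbb F_2^2$, with indices modulo $3$. Let $\Pi_i$ be the projection with image $\{0,e_i\}$ and kernel $\{0,e_{i+1}\}$. On sequences $a:\mathbb Z\to\mathbb F_2^2$, define
$$(g_ia)_n=\Pi_ia_{n+1}+(I-\Pi_i)a_n.$$
Each $g_i$ is linear, fixes the constant sequences and preserves periods. Its inverse is obtained by replacing $a_{n+1}$ with $a_{n-1}$.

A set $A$ of periodic sequences that is invariant under the $g_i$ defines a graph $X(A)$. It has a *branch node* with attribute $a_0$ for each $a\in A$. For each $a$ and $i$, it has a path from $a$ to $g_ia$ whose $\ell$ edges carry the attributes $(i,1),\dots,(i,\ell)$ in this order. The inner nodes have a blank attribute. The graph is simple, its maximum degree is six, and the edges at any node have distinct attributes.

Let $X_m$ be the graph of all sequences whose period divides $m$. Let $Y$ be the countably infinite graph of all nonconstant sequences whose period is a power of two.

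Given $k$, let $m$ be the least power of two with $m\ge2k+1$, so that $4\le m\le4k$. Let $G$ consist of four copies of $X_m$, and let $H=X_{m+1}$. Both have $(3\ell-2)4^{m+1}\le12\ell\cdot256^k$ nodes.

Consider the branch node $a$, or an inner node of a path starting at $a$. A walk of length at most $k\ell$ from this node reaches only branch nodes $ga$, where $g$ is a word of length at most $k$ in the $g_i^{\pm1}$. The word is determined by the starting position and the edge attributes along the walk. The attribute $(ga)_0$ depends only on $a_{-k},\dots,a_k$. Thus the position and this block determine the tree of depth $k\ell$. The block is uniformly distributed in both $X_m$ and $X_{m+1}$, which proves item 1.

*The target.* The target will measure to what extent the region around a node can be mapped to $Y$. Let $\Gamma$ be any graph. A node $v$ of $\Gamma$ *matches* a node of $Y$ if both have the same attribute and the same multiset of incident edge attributes. For an edge attribute $\gamma$, let $\iota_\gamma$ be the involution of $V(Y)$ that swaps the endpoints of every edge with attribute $\gamma$ and fixes all other nodes.

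An *assignment* $x$ gives each $v$ a finitely supported function $x_v\ge0$ on $V(Y)$. This function must vanish outside the nodes matching $v$ and have total mass $|x_v|\le1$. Define
$$\Phi_\Gamma(x)=\sum_v\deg(v)\big(2|x_v|-|x_v|^2\big)-16\ell\,\Psi(x),\qquad\Psi(x)=\sum_{uv\in E}\|x_u-x_v\circ\iota_{\omega(uv)}\|_1.$$
Let $\Phi^*_\Gamma$ be the supremum of $\Phi_\Gamma$, and call $\Phi^*_\Gamma-\Phi_\Gamma(x)$ the *gap* of $x$.

If $x$ and $x'$ have gaps $\epsilon$ and $\epsilon'$, then evaluating $\Phi_\Gamma$ at their midpoint gives
$$\sum_v\deg(v)\big(|x_v|-|x'_v|\big)^2\le2\epsilon+2\epsilon'.$$
Isolated nodes always have mass zero. So $|x_v|$ has the same limit along all maximizing sequences, and we define $f(\Gamma,v)$ as this limit. Every assignment with gap $\epsilon$ then satisfies
$$\sum_v\deg(v)\big(|x_v|-f(\Gamma,v)\big)^2\le2\epsilon.\tag{9}$$

*The function $f$ depends only on the unfolding tree.* The functional $\Phi$ is additive over components. Lifting an assignment to a $K$-fold cover multiplies its value by $K$. Conversely, by concavity, averaging an assignment of the cover over the fibers gives at least $1/K$ times its value. Hence $\Phi^*/|E|$ and $f$ are unchanged by passing to a cover.

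Now let $\mathbf T_v=\mathbf T_w$ for nodes of connected graphs $\Gamma$ and $\Gamma'$, and color all nodes by their full unfolding trees. The counts $n_u(b,\gamma)$ depend only on the color $a$ of $u$, so we may write $n_a(b,\gamma)$. By connectivity, the same colors occur in both graphs, and the equations $m_an_a(b,\gamma)=m_bn_b(a,\gamma)$ fix the ratios of the class sizes.

Therefore $|V(\Gamma')|$ copies of $\Gamma$ and $|V(\Gamma)|$ copies of $\Gamma'$ satisfy the hypotheses of Lem. 4.3 with zero defect. They have a common cover with a node over both $v$ and $w$, so $f(\Gamma,v)=f(\Gamma',w)$.

*Stability.* Let $\Gamma'$ be a $\delta$-edit of $\Gamma=(V,E,\alpha,\omega)$. Let $U$ be the set of endpoints of edited edges, so that $|U|\le4\delta|E|$. Setting an assignment of either graph to zero on $U$ produces an assignment of both graphs, with the same value in both.

A node of positive mass has degree at most six, so setting it to zero costs at most $6+96\ell\le100\ell$. With $B=400\ell\delta|E|$, we obtain
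$$|\Phi^*_\Gamma-\Phi^*_{\Gamma'}|\le B.\tag{10}$$

Apply this operation to a maximizing sequence for $\Gamma$. The resulting assignments have gap at most $B+o(1)$ in $\Gamma$ and at most $2B+o(1)$ in $\Gamma'$. Degrees outside $U$ agree, so (9) gives
$$\sum_{v\notin U}\deg(v)\big(f(\Gamma,v)-f(\Gamma',v)\big)^2\le\big(\sqrt{2B}+\sqrt{4B}\big)^2\le12B.$$

A node of $U$ contributes to the corresponding sum only if it has degree at most six in one of the two graphs. The degrees in $\Gamma$ of such nodes sum to at most $6|U|+2\delta|E|\le26\delta|E|$. The sum over all nodes is therefore at most $5000\ell\delta|E|$. Cauchy–Schwarz yields $\mu_f(\delta)\le50\sqrt{\ell\delta}$.

*The values on $G$.* The nonconstant sequences span components of $X_m$ that are also components of $Y$. On them, assigning each node to itself with mass one attains the largest possible value. So $f=1$ on these components. They contain a fraction $1-4^{1-m}\ge63/64$ of the edges, and therefore
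$$\|f(G,\cdot)\|_G\ge\frac{63}{64},\qquad\frac{\Phi_G^*}{2|E(G)|}\ge\frac{63}{64}.\tag{11}$$

*The values on $H$.* Let $x$ be an assignment of $H$. For branch nodes $a$ of $H$ and $b$ of $Y$, write $\xi(a,b)=x_a(b)$, and let $\Xi$ be the sum of these numbers.

Follow the $i$-th paths from $a$ and from $b$ simultaneously. The values of $x$ along this pair of paths run from $\xi(a,b)$ to $\xi(g_ia,g_ib)$. Let $\psi(a,b,i)$ be the sum of the absolute increments. All these increments are distinct terms of $\Psi(x)$, so $\sum\psi(a,b,i)\le\Psi(x)$.

Suppose that $\xi(a,b)>0$. Then $a_0=b_0$. Moreover $a\ne b$, since $a$ has odd period and $b$ does not. So the periodic sequence $d=a-b$ has a least index $j\ge1$ with $d_j\ne0$.

For each of the two indices $i$ with $d_j\ne e_{i+1}$, the sequence $g_id$ vanishes at $0,\dots,j-2$ and equals $e_i$ at $j-1$. Call $(a,b)\to(g_ia,g_ib)$ a *move* for these two indices. The index $i$ can be read off from the image, as the first nonzero difference at a nonnegative position. Hence every pair is the image of at most one move. Summing
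$$\xi(a,b)\le\xi(g_ia,g_ib)+\psi(a,b,i)$$
over all moves gives $2\Xi\le\Xi+\Psi(x)$, that is, $\Xi\le\Psi(x)$.

An inner node matches only inner nodes in the same position. The value of $x$ at an inner position of the pair of paths $(a,b,i)$ is at most $\xi(a,b)+\psi(a,b,i)$. Consequently,
$$\sum_v\deg(v)|x_v|\le6\Xi+2(\ell-1)\big(3\Xi+\Psi(x)\big)\le8\ell\,\Psi(x),$$
and so $\Phi_H(x)\le0$. The zero assignment is therefore optimal, which gives $\Phi_H^*=0$ and $f(H,\cdot)=0$.

*Items 2 and 3.* By item 1, an SGNN with at most $k\ell$ layers has the same degree-weighted mean on $G$ and $H$. By (11), its two errors sum to at least $63/64$, which proves item 2. Since $\Phi^*/|E|$ is unchanged by covers, (10) and (11) give $63/64\le200\ell\delta$ in the situation of item 3. ∎
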